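# The null distribution of the test of association based on ranks of distances, in all dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistic $T$ of Heller, Heller and Gorfine is a sum of $N$ rank statistics, one for each sample point. Each summand is distribution-free, but the sum is not. We ask how far the geometry of the two samples can move the null distribution of $T$, and which geometry is the worst. We answer both questions as $N\to\infty$, provided tied distances are absent or broken at random, with no condition on the dimensions, norms or marginal distributions. The permutation distribution is approximated by an explicit Gaussian quadratic form plus an independent normal variable. Its variance lies asymptotically between $2\kappa^2N^3$ and $2\kappa^2N^4$, where $\kappa=\pi^2/3-3$, and both ends are attained. At levels up to $0.055$, the least favourable limit is a bivariate Anderson–Darling law. Thus one critical value, about $1.79N^2$ at level $0.05$, is asymptotically valid in all dimensions, and its constant cannot be lowered.

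## 1 Introduction

Tests of independence between random vectors are often run many times on one data set, for instance on all pairs of gene sets. If each test needs its own permutations, calibration takes most of the computing time.

Let $(x_i,y_i)$, $i=1,\ldots,N$, be independent copies of $(X,Y)\in\Re^p\times\Re^q$, with distances given by norms, and consider
$$H_0:F_{XY}=F_XF_Y.$$
For $i\ne j$, Heller et al. (2013) classify the other $N-2$ observations by whether they are at least as close to observation $i$ as observation $j$ is, once in $X$ and once in $Y$. Let $S(i,j)$ be Pearson's statistic for this $2\times2$ table, taken as zero if a margin vanishes. Their test rejects for large $T=\sum_{i\ne j}S(i,j)$ and is calibrated by permutation. About the null distribution, their proof of consistency uses only a mean of roughly $N^2$ and a variance of at most order $N^4$.

Without ties, the contribution of each centre $i$ has a null distribution that depends on $N$ alone. The marginals, norms and dimensions matter only through the way the $N$ rankings of a sample fit together. This paper determines how much they can matter. We approximate the permutation distribution of $T$ uniformly over all systems of rankings without ties, and we find the least favourable limit at levels up to $0.055$. This gives a single table of asymptotic critical values.

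The closest earlier result is that of Pan et al. (2020). They introduced ball covariance, one weighted form of which is asymptotically equivalent to $T$, and obtained a weighted chi-square limit under a fixed null distribution; see also Zhu et al. (2021) and Wang et al. (2024). We show that a quadratic form alone can miss the whole fluctuation of $T$ when the dimensions grow. Heller and Heller (2016) identified the contribution of one centre with the statistic of Thas and Ottoy (2004), and noted that pooling over centres loses the distribution-free property. More is known for distance covariance: there are conservative chi-square calibrations (Székely et al., 2007; Shen et al., 2022), normal limits in high dimension (Gao et al., 2021) and spectral approximations (Edelmann, 2026). We know of no earlier dimension-free approximation or least favourable distribution for $T$.

## 2 The null distribution of the test

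Two extremes suggest what to expect. If all centres rank the sample alike, their contributions move together, and the variance of $T$ should have order $N^4$. If the rankings are unrelated, it should have order $N^3$. One matrix for each sample turns out to describe everything in between.

A *ranking array* assigns to each $i$ a ranking $r_i(k)\in\{1,\ldots,N-1\}$, without ties, of the indices $k\neq i$. A sample gives the array of ranks of distances from $x_i$. Tied distances are broken by independent uniform labels, attached once to the $x_k$ and, separately, to the $y_k$. The statistic $T$ is computed from the two arrays. Primes mark objects that belong to the $Y$ array.

Put $n=N-2$ and $t_{ij}=\{r_i(j)-1\}/n$. For distinct $i,j,k$ with $0<t_{ij}<1$, let
$$f_{ij}(k)=\frac{I\{r_i(k)<r_i(j)\}-t_{ij}}{\{t_{ij}(1-t_{ij})\}^{1/2}},$$
and let $f_{ij}(k)=0$ otherwise. After a uniformly random permutation $\pi$ of the $Y$ sample, the statistic becomes
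$$T^\pi=\frac1n\sum_{i,j}\Big\{\sum_k f_{ij}(k)\,f'_{\pi i,\pi j}(\pi k)\Big\}^2. \tag{1}$$

There are $N(N-3)$ pairs with $0<t_{ij}<1$. The image of such a pair has the same property in the $Y$ array with probability $(N-3)/(N-1)$, and its score then has mean $n/(n-1)$. So $T^\pi$ has mean
$$e_N=\frac{N(N-2)(N-3)}{N-1}$$
for all arrays. Write $\bar T=T/e_N$ and $\bar T^\pi=T^\pi/e_N$.

Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of the matrix with zero diagonal and off-diagonal entries
$$N^{-3}\sum_{i,j}f_{ij}(k)f_{ij}(l),\qquad k\ne l. \tag{2}$$
Put $\gamma_a=1/\{a(a+1)\}$ and $\kappa=\sum_{a\ge1}\gamma_a^2\approx0.2899$. We shall see that $\sum_a\lambda_a^2\le\kappa$. With independent standard normal variables $Z$ and $Z_{ab}$, define
$$G_N=1+\sum_{a,b}\lambda_a\lambda'_b(Z_{ab}^2-1)+\nu_NZ,\qquad 
\nu_N^2=\frac2N\Big(\kappa-\sum_a\lambda_a^2\Big)\Big(\kappa-\sum_b\lambda_b'^2\Big).$$
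Let $\sigma_N^2$ be the variance of $G_N$. A subscript $*$ indicates that the arrays are held fixed, and $W_2$ is the least $L^2$ distance over couplings of two distributions.

**Theorem 2.1.** *There is a sequence $\varepsilon_N\to0$ such that, for every pair of ranking arrays on $N\geq4$ points,*
$$W_2(\bar T^\pi,G_N)\le\varepsilon_N(\sigma_N+N^{-1/2}).$$

For random samples, the error is always negligible relative to $\sigma_N$.

**Theorem 2.2.** *For each $N$, let the pairs $(x_i,y_i)$ be independent and identically distributed, with ties broken as above. Their distribution need not satisfy $H_0$, and it may vary with $N$, as may the dimensions and norms. Then*
$$\sup_t\big|{\Pr}_*(\bar T^\pi\ge t)-{\Pr}_*(G_N\ge t)\big|\to0$$
*in probability, and*
$$\{2\kappa^2-o_P(1)\}N^3\le\operatorname{var}_*(T^\pi)\le\{2\kappa^2+o(1)\}N^4.$$

In particular, the $p$-value computed from $G_N$ differs from the permutation $p$-value by $o_P(1)$, under null and alternative alike.

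The worst case is described by
$$Q=\sum_{a,b\ge1}\frac{Z_{ab}^2}{a(a+1)\,b(b+1)}.$$
This is the limit law of the bivariate independence statistic with Anderson–Darling weights (De Wet, 1980).

**Theorem 2.3.** *For every $t>5/3$,*
$$\lim_{N\to\infty}\max{\Pr}_*(\bar T^\pi\ge t)=\Pr(Q\ge t),$$
*where the maximum is over all pairs of ranking arrays on $N$ points. Moreover, $\Pr(Q>5/3)>0.055$.*

The three theorems are proved in the Appendix.

Fix $\alpha\le0.055$ and let $c_\alpha$ be the upper $\alpha$ quantile of $Q$. By Theorem 2.3, the test that rejects when $\bar T\ge c_\alpha$ has level at most $\alpha+o(1)$, uniformly over dimensions, norms and marginals. Section 3 shows that no smaller constant has this property. The values in Table 1 come from numerical inversion of the Laplace transform of $Q$ and are not used in the proofs.

*Table 1. Asymptotic critical values for $\bar T$, to two decimals.*

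| $\alpha$ | 0.05 | 0.01 | 0.001 |
|---|---|---|---|
| $c_\alpha$ | 1.79 | 2.47 | 3.52 |

### 2.1 Computational complexity

Given the distances, Table 1 requires a single evaluation of $T$. This takes $O(N^2\log N)$ operations with the algorithm of Heller et al. (2013). The matrix (2) and its eigenvalues take $O(N^3)$ operations, using formula (3) of the Appendix. They depend on one sample only, so testing all pairs among $m$ random vectors requires just $m$ such computations.

## 3 Three null settings

We need the population version of (2). For $x,y,t\in(0,1)$, let $\phi_t(x)=\{I(x<t)-t\}/\{t(1-t)\}^{1/2}$, and let
$$K(x,y)=\int_0^1\phi_t(x)\phi_t(y)\,dt=-1-\log\max(x,y)-\log\{1-\min(x,y)\}.$$
This is the kernel of the statistic of Anderson and Darling (1952). Regard the tie-breaking label as part of a point, and let $U_z(x)$ be the probability that a fresh copy of $X$ precedes $x$ in the ranking from $z$. Define
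$$\mathcal K_z(x,\tilde x)=K\{U_z(x),U_z(\tilde x)\},\qquad \bar K=E\,\mathcal K_X .$$
The operator $\bar K$ is positive semidefinite, has trace one and annihilates constants. Denote its eigenvalues by $\bar\lambda_a$ and its Hilbert–Schmidt norm by $\bar s$. Lemma A.5 shows that $\sum_a\lambda_a^2=\{1+o_P(1)\}(\bar s^2+\kappa/N)$.

First, let the marginals be fixed. By Lemma A.5, the matrix (2) is within $o_P(1)$, in Frobenius norm, of the matrix $N^{-1}\bar K(x_k,x_l)I(k\ne l)$. For any square-integrable symmetric kernel, the spectrum of such a matrix converges in $\ell_2$ to that of the operator (Koltchinskii and Giné, 2000, Theorem 3.1). The null limit of $\bar T$ is therefore $\sum\bar\lambda_a\bar\lambda'_bZ_{ab}^2$, a limit of the type found by Pan et al. (2020).

Second, let $X$ and $Y$ be uniform on Euclidean unit spheres, with $p,q\to\infty$ and $pq/N\to\infty$. Then $\bar K$ is scalar on each space of spherical harmonics, so its nonzero eigenvalues have multiplicity at least $p$. Hence $\bar s^2\le1/p$, and the quadratic form in $G_N$ has variance $o_P(1/N)$. Under $H_0$,
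$$N^{1/2}(\bar T-1)\to\mathcal N(0,2\kappa^2)$$
in distribution, and the lower variance bound is attained. A test calibrated by $G_N$ without its normal term would reject with probability tending to $1/2$, whatever its nominal level.

Third, let $X$ and $Y$ be multivariate $t$ or Cauchy, with fixed degrees of freedom and identity scale matrices. Such laws serve as noise in the 1000-dimensional simulation of Heller et al. (2013). Use Euclidean distances, and let $p,q\to\infty$ at any rate. Write $x_k=R_kz_k$, with $z_k$ standard normal and $R_k>0$ an independent continuous scalar. Then
$$|x_i-x_k|^2/p=R_i^2+R_k^2+o_P(1).$$
With probability tending to one, a given centre orders two given points as their values of $R$ are ordered. Thus condition (9) of the Appendix holds in probability, and under $H_0$ the limit of $\bar T$ is $Q$. This attains both the upper variance bound and the critical values $c_\alpha$.

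## 4 An example

Theorem 2.3 holds for all arrays, so it also applies to contaminated data. Take any sample and move three observations far away in both $X$ and $Y$, each much farther than the one before. From each of the remaining $N-3$ centres they occupy the last three ranks, in the same order in both arrays.

If $j$ is one of the two nearer outliers, the table is diagonal with nonzero margins, so $S(i,j)=N-2$. Therefore
$$T\ge2(N-2)(N-3),\qquad \bar T\ge2(N-1)/N.$$
The permutation $p$-value is at most $\Pr(Q\ge2)+o(1)$, uniformly in the other observations. Numerically, $\Pr(Q\ge2)\approx0.030$. So although the test uses only ranks, three observations suffice to make any large enough sample significant at level $0.05$.

## 5 Final remarks

Ties must be broken before Table 1 is used. Suppose they are kept, and both samples are binary with about $(\beta N)^{1/2}$ ones. Under permutation, the number $J$ of common ones is asymptotically Poisson with mean $\beta$. All but $o(N^2)$ of the tables have score $(J-\beta)^2/\beta+o_P(1)$. For $\beta=0.052$ and large $N$, the ratio $T/N^2$ then exceeds $17$ with probability above $0.05$.

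The tabulated test is consistent whenever $T/N^2\to\infty$ in probability, as in the continuous case of the theorem of Heller et al. (2013). It can be very conservative, as on spheres, and $G_N$ is then the better calibration. Our proofs give no rate for $\varepsilon_N$ and no relative error bound for very small $p$-values. We have not studied finite-sample accuracy by simulation.

## Appendix

We write $\operatorname{av}$ for an average over indices in $[N]=\{1,\ldots,N\}$. Norms and inner products of functions on $[N]^d$ refer to this average. A function of two indices acts as an operator by averaging over the second, so its norm is the Hilbert–Schmidt norm. The letter $c$ denotes a positive constant, and $L$ a constant multiple of a power of $\log N$. Both may change from line to line, and neither depends on the arrays.

### A.1 The kernel of one ranking

Put
$$F(i,j,k,l)=f_{ij}(k)f_{ij}(l),\qquad K_i=\operatorname{av}_jF,\qquad A=\operatorname{av}_iK_i,\qquad s=\|A\|.$$
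The operators $K_i$ and $A$ are positive semidefinite and annihilate constants. Let $A^\circ$ be $A$ with its diagonal set to zero. Its eigenvalues are the $\lambda_a$.

**Lemma A.1.** *The nonzero eigenvalues of $K_i$ are $\gamma_{a,N}=\{n(n+1)\gamma_a-1\}/N^2$, $1\le a<n$. If $k,l\ne i$ have ranks $a\le b$ from $i$, then*
$$NK_i(k,l)=n\Big(\sum_{u=b}^n\frac1u+\sum_{u=N-a}^n\frac1u\Big)-(n-1)-I(k=l). \tag{3}$$

*Proof.* Label the points other than $i$ by their ranks, and put $t_j=(j-1)/n$. The product $f_{ij}(a)f_{ij}(b)$ equals $1/t_j-1$ for $j>b$, equals $1/(1-t_j)-1$ for $j<a$, and equals $-1$ for $a<j<b$. Summing over $j$ gives (3).

Let $g$ be a monic polynomial of degree $a\in\{1,\ldots,n\}$ whose values on the ranks sum to zero. The polynomial $\sum_{l<j}g(l)+t_jg(j)$ vanishes at $j=1$ and $j=n+1$. Dividing it by $t_j(1-t_j)$ gives a polynomial $v(j)$ of degree $a-1$ with leading coefficient $-n(n+a+1)/(a+1)$. Now
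$$N^2(K_ig)(k)=\sum_{j\neq k}\{I(k<j)-t_j\}v(j)=\sum_{j>k}v(j)+t_kv(k)-\sum_jt_jv(j).$$
This has degree at most $a$, and its coefficient of $k^a$ is $(n-a)(n+a+1)\gamma_a=n(n+1)\gamma_a-1$. So $K_i$ is triangular in a polynomial basis, with the stated eigenvalues. ∎

It follows that $K_i$ has trace $\tau=n(n-1)/N^2$, that $\|K_i\|^2\le\kappa$ with limit $\kappa$, and that $\tau N^{-1/2}\le s\le\kappa^{1/2}$. By (3), $|K_i(k,l)|\le L$ and $\operatorname{av}_kK_i(k,k)^2\le c$. Hence
$$\|A-A^\circ\|^2=s^2-\sum_a\lambda_a^2=O(1/N). \tag{4}$$
We also have
$$\langle K_i,K_h\rangle=\operatorname{av}_{j,j_1}\langle f_{ij},f_{hj_1}\rangle^2\in[0,1],\qquad \operatorname{av}_{i,h}\langle K_i,K_h\rangle=s^2. \tag{5}$$

Set $r_i(i)=0$, and identify rank $r$ with the interval $[r/N,(r+1)/N)$. By (3) and dominated convergence, the step functions $K_i(k,l)$ and $K_i(k,k)$ converge in $L^2$ to $K(x,y)$ and $K(x,x)$. Likewise $F(i,\cdot,\cdot,\cdot)$ converges in $L^2$ to $\phi_t(x)\phi_t(y)$, since it converges almost everywhere and its norm tends to one. These step functions do not depend on $i$.

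The next lemma says that when $s$ is small, different centres rank almost independently. Cut ranking $i$ into $M$ blocks according to $\lfloor Mr_i(k)/N\rfloor$. Let $\Pi_i$ be the orthogonal projection onto functions that depend only on the blocks of their arguments.

**Lemma A.2.** *Let $u_1,\ldots,u_N$ be functions on $[N]^d$ with means $\bar u_i$, and let $N\ge2M$. Then*
$$\|\operatorname{av}_i(u_i-\bar u_i)\|\le\big(\operatorname{av}_i\|u_i-\Pi_iu_i\|^2\big)^{1/2}+c_{M,d}\,s^{1/4}\big(\operatorname{av}_i\|u_i\|^2\big)^{1/2}.$$

*Proof.* For uniform $k$, let $\Gamma(x,y)$ be the covariance of $I\{r_i(k)<xN\}$ and $I\{r_h(k)<yN\}$, and put $g_{ih}=\sup|\Gamma|$. If $r_i(j)=\lfloor xN\rfloor$ and $r_h(j_1)=\lfloor yN\rfloor$, then $|\Gamma(x,y)|\le|\langle f_{ij},f_{hj_1}\rangle|+c/N$. Thus $\iint\Gamma^2\le2\langle K_i,K_h\rangle+c/N^2$.

Moving $(x,y)$ to $(x_1,y_1)$ changes $\Gamma$ by at most $|x-x_1|+|y-y_1|+2/N$. If $g_{ih}\ge8/N$, then $|\Gamma|\ge g_{ih}/2$ on a square of side $g_{ih}/8$. In all cases, therefore, $g_{ih}^4\le c(\langle K_i,K_h\rangle+N^{-2})$. By (5), $\operatorname{av}_{i,h}g_{ih}^2\le cs$.

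The blocks of $d$ independent uniform indices in rankings $i$ and $h$ have a joint law within $c_{M,d}\,g_{ih}$ of the product law, in total variation. So the functions $v_i=\Pi_iu_i-\bar u_i$ satisfy $|\langle v_i,v_h\rangle|\le c_{M,d}\,g_{ih}\|u_i\|\|u_h\|$. Averaging over $i,h$ and using the Cauchy–Schwarz inequality gives $\|\operatorname{av}_iv_i\|^2\le c_{M,d}\,s^{1/2}\operatorname{av}_i\|u_i\|^2$. The triangle inequality completes the proof. ∎

### A.2 Moments of permutation statistics

Call a function on $[N]^d$ *centred* if its average over any one argument vanishes identically. For centred $u,u'$, put
$$[u,u']=N^{-d/2}\sum_{k_1,\ldots,k_d}u(k_1,\ldots,k_d)\,u'(\pi k_1,\ldots,\pi k_d).$$
Consider a fixed number of pairs $(u_e,u'_e)$, where the $u_e$ have $\ell$ argument slots in total. For a partition $P$ of the slots, let $\theta(P)$ be the average of $\prod_eu_e$ over all index assignments that are constant on the parts of $P$. Define $\theta'(P)$ in the same way from the $u'_e$. A *pairing* is a partition into pairs, and a *self-pair* joins two slots of one factor.

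The next lemma is a form of the Weingarten formula for permutations; see Banica et al. (2012).

**Lemma A.3.** *We have*
$$E_*\prod_e[u_e,u'_e]=\sum_{P,P'}\{I(P=P')+O(N^{-1/2})\}\,N^{(|P|+|P'|-\ell)/2}\,\theta(P)\theta'(P').$$
*The sum is over partitions without singletons, and the $O$-terms are uniform in the functions.*

*Proof.* Let $J(R)$ be the sum of $\prod_eu_e$ over assignments whose pattern of equalities is exactly $R$. The expectation is $N^{-\ell/2}\sum_RJ(R)J'(R)/(N)_{|R|}$, where $(N)_m$ is the falling factorial. Möbius inversion gives $J(R)=\sum_{P}\mu(R,P)N^{|P|}\theta(P)$, summed over the coarsenings $P$ of $R$. The factor in braces is therefore
$$\sum_{R}\mu(R,P)\mu(R,P')\,N^{(|P|+|P'|)/2}/(N)_{|R|},$$
summed over common refinements of $P$ and $P'$. A term is $1+O(1/N)$ if $R=P=P'$, and $O(N^{-1/2})$ otherwise. Centring gives $\theta(P)=0$ when $P$ has a singleton. ∎

**Lemma A.4.** *Let $V\ge0$ be symmetric on $[N]^2$, with $\|V\|\le L\eta$, $\max_k\|V(k,\cdot)\|^2\le L\eta$ and $\max V\le L$. Fix a multigraph without loops, with degrees $d_v$. The average, over all assignments of indices to vertices, of the product of $V$ over the edges is at most $L\prod_v\eta^{\min(d_v,2)/2}$.*

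*Proof.* Allow some vertices to be pinned at arbitrary indices. We prove the bound for the average over the free vertices of the product over edges that meet them, with $\prod_v$ restricted to free vertices. We use induction on the number of free vertices.

Choose a cycle of free vertices if there is one, counting a double edge as a cycle. Otherwise choose a maximal path of free vertices. Pin the chosen vertices temporarily, and apply the induction hypothesis to the other free vertices. It remains to average over the chosen ones, and any edge not used below is bounded by $L$.

A cycle of length $m$ contributes at most $\|V\|^m\le L\eta^m$. For a path with $m\ge2$ vertices, its $m-1$ edges contribute $L\eta^{m-1}$ in operator norm. Each end of degree at least two has an edge to an originally pinned vertex, which contributes a vector of norm at most $L\eta^{1/2}$. For a path consisting of one vertex, keep up to two of its edges and apply the Cauchy–Schwarz inequality. Each case gives the required power of $\eta$. ∎

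### A.3 Proof of Theorem 2.1

Put $\rho=\max(ss',N^{-1/2})$. By (4), $\rho^2\le\sigma_N^2+c/N$. It is enough to show that every sequence of pairs of arrays with $N\to\infty$ has a subsequence along which $W_2(\bar T^\pi,G_N)=o(\rho)$. By symmetry, we may assume that either $s$ and $s'$ are both bounded away from zero, or $s\to0$.

*Decomposition.* Write
$$F=A(k,l)+B(i,k,l)+C(j,k,l)+D(i,j,k,l),$$
where $B=K_i-A$ and $C=\operatorname{av}_iF-A$. All four terms are centred. Cross terms vanish on summing over $i$ and $j$, so (1) gives
$$nT^\pi/N^3=[A,A']+N^{-1/2}[B,B']+N^{-1/2}[C,C']+N^{-1}[D,D'].$$

We use the U-centring of Székely and Rizzo (2014). Let $\tilde A(k,k)=0$, and for $k\ne l$ let
$$\tilde A(k,l)=A(k,l)+\frac{A(k,k)+A(l,l)}n-\frac{N\tau}{n(n+1)}.$$
Then $\tilde A$ is centred. Off the diagonal, $A-\tilde A$ is $O(L/N)$ and is a sum of a function of $k$ and a function of $l$. It is therefore orthogonal to every relabelling of $\tilde A'$. With $\delta(k)=A(k,k)-\tau$, we obtain
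$$[A,A']=\tau^2+[\tilde A,\tilde A']+N^{-1/2}[\delta,\delta']+O(L/N).$$

If any of the arguments of $F$ are identified, its mean square is at most $L$. Indeed, identifying only $k$ and $l$ gives $\operatorname{av}f_{ij}(k)^4\le c\log N$, and every other identification gives zero. Jensen's inequality extends this bound to $B,C,D$. For two copies of any one of these, the Cauchy–Schwarz inequality gives $|\theta(P)|\le L$ for every $P$. The same is true of $\tilde A$. By Lemma A.3 all these brackets have second moments at most $L$, and so
$$\bar T^\pi-1=[\tilde A,\tilde A']+N^{-1/2}\big([B,B']+[C,C']+[\delta,\delta']\big)+O_{L^2}(L/N). \tag{6}$$

*The terms of order $N^{-1/2}$.* By Lemma A.3, the second moment of $[B,B']$ or of $[C,C']$ is the sum of $\theta(P)\theta'(P)$ over pairings, up to $o(1)$. Self-pairs contribute nothing for $B$, because
$$\operatorname{av}_kB(i,k,k)=0,\qquad\operatorname{av}_kB(k,k,l)=-\operatorname{av}_kA(k,l)=0. \tag{7}$$
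Similarly $\operatorname{av}_kC(k,k,l)=0$. The function $\operatorname{av}_kC(j,k,k)=\operatorname{av}_i\|f_{ij}\|^2-\tau$ has mean square at most $\tau(1-\tau)\to0$. Consequently,
$$E_*[B,B']^2\le c,\qquad E_*[C,C']^2\le6\|C\|^2\|C'\|^2+o(1),\qquad E_*[\delta,\delta']^2\le2\|\delta\|^2\|\delta'\|^2,$$
and all the norms here are bounded.

If $s,s'$ are bounded away from zero, these three terms of (6), and also $\nu_NZ$, are $o(\rho)$ in $L^2$. If $s\to0$, apply Lemma A.2 to $F(i,\cdot,\cdot,\cdot)$ and to $k\mapsto K_i(k,k)$. Both converge in $L^2$ as functions of the ranks. Letting $N\to\infty$ and then $M\to\infty$ gives $\|C\|\to0$ and $\|\delta\|\to0$, so only $[B,B']$ remains.

*Reduction to pairings.* Choose $\eta\in[s,1]$ and $\eta'\in[s',1]$ with $\eta\eta'=\rho$. Apply Lemma A.3 to fixed numbers of copies of $(\tilde A/\eta,\tilde A'/\eta')$ and $(B,B')$. Positive semidefiniteness gives $\|A(k,\cdot)\|^2\le sA(k,k)$, so Lemma A.4 applies to $V=|\tilde A|$.

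Let $P$ have no singletons, and put $x=\ell/2-|P|\ge0$. If both slots of a copy of $\tilde A$ lie in one part, then $\theta(P)=0$. Otherwise the copies of $\tilde A$ form a multigraph without loops on the parts $v$ of $P$, and $(d_v-2)_+\le|v|-2$. Bounding each $B$ by $L$, we get
$$|\theta(P)|\le L\prod_v\eta^{-(d_v-2)_+/2}\le L\eta^{-x}.$$
With $x'=\ell/2-|P'|$, it follows that
$$N^{(|P|+|P'|-\ell)/2}|\theta(P)\theta'(P')|\le L(\eta N^{1/2})^{-x}(\eta'N^{1/2})^{-x'}.$$
This is at most $L$, since $\eta,\eta'\ge\tau N^{-1/2}$. Hence the $O$-terms in Lemma A.3 are negligible. If $P=P'$ is not a pairing, then $x\ge1/2$, and the bound is at most $L(N\rho)^{-1/2}\le LN^{-1/4}$.

Each mixed moment of $[\tilde A,\tilde A']/\rho$ and $[B,B']$ thus equals the sum of $\theta(P)\theta'(P)$ over pairings, up to $o(1)$. Pairings with a self-pair vanish, by (7) and the zero diagonal of $\tilde A$. For the others, repeated use of the Cauchy–Schwarz inequality bounds $\theta(P)$ and $\theta'(P)$ by the products of the norms of their factors, which are $O(1)$.

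*The copies of $B$ when $s\to0$.* Multiplying $B$ by a unit vector $g$ in any one slot, and averaging over that slot, leaves a function of squared norm at most $s$. For the first slot, the squared norm is at most $(\operatorname{av}_{i,h}\langle K_i,K_h\rangle^2)^{1/2}\le s$, by (5). For either other slot, it is at most $\operatorname{av}_i\|K_ig\|^2\le\langle g,Ag\rangle\le s$.

If a copy of $B$ shares exactly one pair with some other factor, average over that index first. This gives $\theta(P)=O(s^{1/2})$. As $B$ has three slots, the only other possibility is that all three are joined to one other copy of $B$.

If the two first slots are not joined to each other, these two copies contribute
$$\operatorname{av}_{i,h,l}B(i,h,l)B(h,i,l)=\operatorname{av}_{i,h}\langle K_i(h,\cdot),K_h(i,\cdot)\rangle+O(s).$$
Here
$$|\langle K_i(h,\cdot),K_h(i,\cdot)\rangle|=\big|\operatorname{av}_{j,j_1}f_{ij}(h)f_{hj_1}(i)\langle f_{ij},f_{hj_1}\rangle\big|\le\{K_i(h,h)K_h(i,i)\langle K_i,K_h\rangle\}^{1/2}.$$
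By (5) and the bound $\operatorname{av}_hK_i(h,h)^2\le c$, the contribution is $O(s)$. So in the surviving pairings the copies of $B$ are matched two by two, first slot to first slot. Each match can be made in two ways, and contributes $2\|B\|^2\|B'\|^2$ in total.

*Conclusion.* Let $\tilde Q$ be the quadratic form in standard normal variables whose weights are the eigenvalues of $\tilde A\otimes\tilde A'$. By Isserlis' formula, the sum over pairings of the copies of $\tilde A/\eta$ is the corresponding moment of $\tilde Q/\rho$. Hence, when $s\to0$, corresponding moments of
$$\rho^{-1}\big([\tilde A,\tilde A']+N^{-1/2}[B,B']\big)\quad\text{and}\quad\rho^{-1}\big\{\tilde Q+(2/N)^{1/2}\|B\|\|B'\|Z\big\} \tag{8}$$
differ by $o(1)$. When $s,s'$ are bounded away from zero, the same holds with the two negligible second terms deleted.

The variable on the right of (8) is a Gaussian polynomial of degree at most two, with mean zero and bounded variance. Its $m$th absolute moment is therefore at most $(cm)^m$. Along a subsequence its moments converge to those of a law determined by its moments. Both variables in (8) then converge to this law in $W_2$.

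Finally, $\|\tilde A-A^\circ\|=O(L/N)$, and likewise for $Y$. So $\tilde Q$ can be coupled to the quadratic form in $G_N$ with $L^2$ error $O(L/N)$. Also $\|B\|^2=\|K_i\|^2-s^2=\kappa-\sum_a\lambda_a^2+o(1)$, so $(2/N)^{1/2}\|B\|\|B'\|=\nu_N+o(N^{-1/2})$. Together with (6), this proves the theorem. ∎

### A.4 Proof of Theorem 2.2

We use the notation of Section 3.

**Lemma A.5.** *In the setting of Theorem 2.2, $\sum_a\lambda_a^2=\{1+o_P(1)\}(\bar s^2+\kappa/N)$. Moreover, $A^\circ$ is within $O_P(N^{-1/2})$, in norm, of $\bar K(x_k,x_l)I(k\ne l)$.*

*Proof.* Let $H_i(k,l)=\mathcal K_{x_i}(x_k,x_l)$ for distinct $i,k,l$, and zero otherwise. Put $H=\operatorname{av}_iH_i$. Given $x_i$, the variables $U_{x_i}(x_k)$, $k\neq i$, are independent and uniform. So $H_i(k,l)$, $\bar K(x_k,x_l)$ and $\bar K(x_k,x_k)$ have moments of each order bounded by absolute constants. Conditioning on $x_k,x_l$ shows that $H$ is within $O_P(N^{-1/2})$ of $\bar K(x_k,x_l)I(k\ne l)$.

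*The norm of $H$.* We have
$$\|H\|^2=N^{-1}\operatorname{av}_i\|H_i\|^2+\{1+O(1/N)\}\Psi,$$
where $\Psi$ is the average of $\psi=H_i(k,l)H_h(k,l)$ over distinct $i,h,k,l$. The law of $\|H_i\|^2$ depends only on $N$. By the law of large numbers for U-statistics, $\operatorname{av}_i\|H_i\|^2\to\kappa$ in $L^1$. Also $E\Psi=\bar s^2$, and counting overlaps gives
$$\operatorname{var}\Psi\le c\sum_{\emptyset\ne S\subseteq\{i,h,k,l\}}N^{-|S|}\,E\psi_S^2,\qquad\psi_S=E(\psi\mid x_j,\ j\in S).$$
Up to symmetry, the cases are as follows.

- The variable $\psi_{\{i\}}=\langle\mathcal K_{x_i},\bar K\rangle$ lies in $[0,\bar s]$ and has mean $\bar s^2$. Its second moment is at most $\bar s^3$.
- The variable $\psi_{\{k\}}=\|\bar K(x_k,\cdot)\|^2$ is at most $\bar s\bar K(x_k,x_k)$ and has mean $\bar s^2$. Its second moment is at most $(E\psi_{\{k\}}\,E\psi_{\{k\}}^3)^{1/2}\le c\bar s^{5/2}$.
- The variable $\psi_{\{i,h\}}$ lies in $[0,1]$ and has mean $\bar s^2$. Every other $\psi_S$ with $|S|=2$ is a conditional expectation of $H_i(k,l)\bar K(x_k,x_l)$, whose second moment is at most $c\bar s$ by the Cauchy–Schwarz inequality.
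- For $|S|\ge3$, $E\psi_S^2\le c$.

Thus
$$\operatorname{var}\Psi\le c\,(\bar s^{5/2}/N+\bar s/N^2+N^{-3})\le cN^{-1/4}(\bar s^2+1/N)^2,$$
and $\|H\|^2=\{1+o_P(1)\}(\bar s^2+\kappa/N)$.

*Comparison with $A^\circ$.* The order statistics $U_{(b)}$ of the $U_{x_i}(x_k)$ are independent of $r_i$. Rényi's representation gives $-\log U_{(b)}=\sum_{u=b}^{N-1}\xi_u/u$, with independent standard exponential $\xi_u$. Comparison with (3) shows that $E(H_i\mid r_i)=K_i+O(L/N)$ off the diagonal. With $\Delta_i=H_i-E(H_i\mid r_i)$, we therefore have
$$\|A^\circ-H\|\le\|\operatorname{av}_i\Delta_i\|+O(L/N).$$

At ranks $1\le a<b$, $\Delta_i$ equals $\zeta(b)+\tilde\zeta(N-a)$. Here $\zeta(b)=\sum_{u=b}^{N-1}(\xi_u-1)/u$, and the process $\tilde\zeta$ has the same law. Now $E\zeta(b)^2\le2/b$, and the proportion of pairs with larger rank $b$ is at most $2b/N^2$. Hence $E\|\Delta_i\|^2\le c/N$. This proves the second assertion. It also proves the first along subsequences on which $\bar s$ is bounded away from zero.

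It remains to treat $\bar s\to0$, in which case $s\to0$ in probability. Replace $\zeta(b)$ by zero in the first of $M\geq2$ blocks. In each other block, replace it by its value at the start of the block, which gives a mean squared error of at most $4N/(Mb^2)$. Treat $\tilde\zeta$ symmetrically. Pairs with $i,k,l$ not distinct contribute $O(M/N^2)$ to the expected squared norm of the error. Summing over $b$,
$$\limsup_N\;N\,E\|\Delta_i-\Pi_i\Delta_i\|^2\le c(\log M)/M.$$

Since $\int K(x,y)\,dy=0$, the mean of $H_i$ over $k,l$ is a degenerate U-statistic. It depends only on the order statistics, so it equals the mean $\bar\Delta_i$ of $\Delta_i$, and $E\bar\Delta_i^2=O(N^{-2})$. Apply Lemma A.2 to $N^{1/2}\Delta_i$, letting $N\to\infty$ and then $M\to\infty$. This gives $\|A^\circ-H\|=o_P(N^{-1/2})$, and the first assertion follows. ∎

Put $u=\sum_a\lambda_a^2$ and $u'=\sum_b\lambda_b'^2$. By the lemma, both lie between $\{1-o_P(1)\}\kappa/N$ and $\kappa$. The expression
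$$N\sigma_N^2/2=Nuu'+(\kappa-u)(\kappa-u')$$
is affine in each variable, so its extremes occur at corners of this square. Hence $N\sigma_N^2\ge2\kappa^2-o_P(1)$ and $\sigma_N^2\le2\kappa^2+O(1/N)$. Theorem 2.1 now gives the variance bounds, and also $W_2(\bar T^\pi,G_N)=o_P(\sigma_N)$.

A Gaussian polynomial $G$ of degree at most two with variance $\sigma^2>0$ satisfies $\sup_t\Pr(|G-t|\le\epsilon\sigma)\le c\epsilon^{1/2}$ (Carbery and Wright, 2001). The difference of tail probabilities is thus at most $c\epsilon^{1/2}+W_2(\bar T^\pi,G_N)^2/(\epsilon\sigma_N)^2$ for every $\epsilon>0$. This proves the theorem. ∎

### A.5 Proof of Theorem 2.3

For a finite nonnegative vector $w$, write $Q_w=\sum_jw_jZ_j^2$. Bakirov (1995) and Roosta-Khorasani and Székely (2015) showed that majorization orders the tails of such forms beyond twice the mean. That range does not reach level $0.05$ here. We follow the differentiation argument of the latter paper, also set out by Hallman (2024), and bound the relevant mode by the mean.

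**Lemma A.6.** *Let $w^*$ majorize $w$, and let $w_1^*,w_2^*$ be its two largest entries. If $t\ge\sum_jw^*_j+2(w_1^*+w_2^*)$, then $\Pr(Q_w>t)\le\Pr(Q_{w^*}>t)$.*

*Proof.* One can pass from $w$ to $w^*$ along finitely many segments, all majorized by $w^*$. On each, weight moves from a coordinate $v_2$ of the current vector $v$ to a coordinate $v_1\ge v_2$. The Laplace transform $\varphi(z)=\prod_j(1+2v_jz)^{-1/2}$ satisfies
$$\Big(\frac{\partial}{\partial v_1}-\frac{\partial}{\partial v_2}\Big)\varphi(z)=\frac{2(v_1-v_2)z^2\varphi(z)}{(1+2v_1z)(1+2v_2z)}.$$
So the derivative of $\Pr(Q_v>t)$ along the segment is $-2(v_1-v_2)\,dg(t)/dt$. Here $g$ is the density of $Q_{\hat v}$, and $\hat v$ is $v$ with two extra copies of each of $v_1$ and $v_2$.

A positive combination of independent chi-square variables has a unimodal density (Székely and Bakirov, 2003, Theorem 4). Differentiating the Laplace transform of $g$ gives
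$$xg(x)=\int_0^xg(x-y)\,\tfrac12\sum_{j:\hat v_j>0}e^{-y/(2\hat v_j)}\,dy\le(\max g)\sum_j\hat v_j .$$
Taking $x$ to be the mode shows that the mode is at most $\sum_j\hat v_j\le t$. Hence $dg(t)/dt\le0$, and the tail probability does not decrease along the path. ∎

Let $w$ be the spectrum of $A\otimes A'$, whose sum is $\tau^2\to1$. By Theorem 2.1 and (4), $W_2(\bar T^\pi,Q_w)\to0$ uniformly over the arrays.

The operator $A\otimes A'$ is the average of the operators $K_i\otimes K'_h$. By Lemma A.1, each of these has spectrum $w^*=(\gamma_{a,N}\gamma_{b,N})$, padded with zeros. The sum of the $m$ largest eigenvalues is a convex function of a symmetric matrix, so $w^*$ majorizes $w$. Since $\gamma_{a,N}\le\gamma_a$,
$$\sum_jw_j^*+2(w_1^*+w_2^*)\le1+2\Big(\frac14+\frac1{12}\Big)=\frac53.$$
For $t\ge5/3$, Lemma A.6 gives $\Pr(Q_w>t)\le\Pr(Q_{w^*}>t)\le\Pr(Q>t)$. As $Q$ has a continuous distribution, the upper bound in the theorem follows for every $t>5/3$.

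For attainment, suppose that there is a bijection $r:[N]\to\{0,\ldots,N-1\}$ with
$$\operatorname{av}_{i,k}|r_i(k)-r(k)|/N\to0, \tag{9}$$
and likewise for the $Y$ array. Let $K_0$ be the kernel of the ranking $r$, viewed from the point of rank zero. Approximate $K$ in $L^2$ by a Lipschitz function. The convergence noted after (5), together with (9), gives $\operatorname{av}_i\|K_i-K_0\|\to0$. Thus $\|A-K_0\|\to0$, and similarly for $Y$. By Lemma A.1, $Q_w$ converges to $Q$ in $W_2$, and so does $\bar T^\pi$.

Finally, take $w^*=(\gamma_a\gamma_b)_{a,b\le J}$, padded with zeros. For large $m$ it majorizes the vector that keeps the entry $1/4$ and spreads the remaining weight evenly over $m$ entries. Apply Lemma A.6 at $t=5/3$, and let $m\to\infty$ and then $J\to\infty$. This gives
$$\Pr(Q>5/3)\ge\Pr(Z^2/4+3/4>5/3)=\Pr(Z^2>11/3)>0.055.\qquad∎$$
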